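# The Shapes of Attainable Cramér-Rao Type Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The gap between the attainable Cramér-Rao type bound and the SLD bound is a concave function of the weight matrix, and it vanishes at weights of rank one. We prove that, for any number $n\ge2$ of parameters, every continuous function with these two properties is a uniform limit of rescaled gaps of finite-dimensional models. The limit cannot be omitted, and for $n\ge3$ neither can the rescaling. We also show that simultaneous optimality for several weights forces a measurement to attain the SLD bound exactly when the weights have the phase retrieval property.

## 1 Introduction

With two or more parameters, the SLD Cramér-Rao inequality $V\ge J^{-1}$ is usually not attained. The available precision is then described by the set $\mathcal V$ of covariance matrices of locally unbiased measurements. Hayashi proved that $\mathcal V$ is convex and *stable*, that is, closed under addition of nonnegative matrices. He computed the subset $\mathcal V_R$ reached by random measurements, and expressed $C(g)=\inf_{V\in\mathcal V}\operatorname{tr}gV$ as a linear program. See Ref. 1. We ask the converse question: **which convex stable sets come from quantum models?**

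The set $\mathcal V$ is known for a few families: Gaussian shifts, spin 1/2 systems, pure states and, recently, spin factors. See Refs. 1–5. Such sets are studied as trade-off surfaces in Ref. 6. In general $C(g)$ is a conic program over separable operators, and deciding whether $J^{-1}\in\mathcal V$ is NP-hard when the number of parameters is part of the input. See Refs. 7, 8. These results do not say which shapes are possible for a fixed $n$. A realization question of the same kind for joint measurability was answered in Ref. 9.

In §2 we reduce the construction of models to an approximate joint measurement problem. In §3 we prove the main theorem: up to scale and approximation, $C(g)-\operatorname{tr}gJ^{-1}$ obeys no law beyond concavity and one-parameter attainability. Consequently every closed convex stable set of nonnegative matrices is a limit of dilates of $\mathcal V-J^{-1}$.

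In §4 we show that $\mathcal V$ itself has no corner other than $J^{-1}$. This follows from a sharp result on measurements that are optimal for several weights. For pure states, the weights that share an optimal measurement were determined in Ref. 10. Our result holds for states of any rank. In §5 we give an obstruction that survives approximation when the scale is fixed.

All systems are finite-dimensional. We write $\rho\circ X=(\rho X+X\rho)/2$. The cone of nonnegative real symmetric $n\times n$ matrices is $S^+$, and $\mathcal W=\{g\in S^+:\operatorname{tr}g=1\}$.

## 2 Excess and error matrices

**Definition 1.** A *model* consists of a state $\rho$ and linearly independent traceless derivatives $\rho_j=\rho\circ L_j$, $1\le j\le n$, with $L_j$ selfadjoint. Its SLD matrix is $J_{ij}=\operatorname{tr}\rho_iL_j$. It is *faithful* if $\rho>0$.

A *measurement* is a POVM $M$ on $\mathbb R^n$ with finite second moments. It is *locally unbiased* if
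$$\int x\operatorname{tr}\rho M(dx)=0,\qquad \int x_i\operatorname{tr}\rho_jM(dx)=\delta_{ij}.$$
The *excess* of the model is $E(g)=C(g)-\operatorname{tr}gJ^{-1}$, for $g\in S^+$.

The excess is concave, being an infimum of linear functions. The random measurements of Ref. 1 give
$$0\le E(g)\le\Big(\operatorname{tr}\sqrt{J^{-1/2}gJ^{-1/2}}\Big)^2-\operatorname{tr}gJ^{-1}.\tag{1}$$
Hence $E(g)=0$ when $g$ has rank one.

**Definition 2.** A *pair* consists of an operator $\omega>0$, not necessarily normalized, and selfadjoint operators $X_1,\dots,X_n$. For any measurement $M$, biased or not, put
$$N(M)_{ij}=\operatorname{Re}\int\operatorname{tr}\big[(X_i-x_i)\,\omega\,(X_j-x_j)M(dx)\big],\qquad D(g)=\inf_M\operatorname{tr}gN(M).$$

This is the matrix form of Ozawa's measurement error, whose connection with Fisher information is known. See Refs. 11, 12. We have $\operatorname{tr}gN(M)=\int\operatorname{tr}H_g(x)M(dx)$, where
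$$H_g(x)=\sum_{i,j}g_{ij}(X_i-x_i)\,\omega\,(X_j-x_j)\ge0 .$$
Three facts follow directly.

- **(a)** If $H_g(x)\ge S$ for all $x$, then $D(g)\ge\operatorname{tr}S$.
- **(b)** For a direct sum of pairs, $N(M\oplus M')=N(M)+N(M')$. The function $D$ is also additive, since $H_g(x)$ is block diagonal.
- **(c)** If $M$ is the spectral measure of commuting operators $\hat X_i$, then $N(M)_{ij}=\operatorname{Re}\operatorname{tr}(X_i-\hat X_i)\,\omega\,(X_j-\hat X_j)$.

**Lemma 1.** *Fix a pair and $J>0$. For every small $t>0$ there is a faithful model with SLD matrix $J$ whose excess satisfies*
$$tD(g)\le E_t(g)\le t\operatorname{tr}gN(M)+O(t^2)$$
*for each fixed measurement $M$, uniformly in $g\in\mathcal W$.*

**Proof.** Put $B=J^{-1}$, and let $\omega'=(1-t\operatorname{tr}\omega)I/2n$ on $\mathbb C^{2n}$. A uniform distribution on $2n$ points can have any mean and any positive covariance. So for small $t$ there are diagonal operators $X_i'$ such that $\rho=t\omega\oplus\omega'$ and $\tilde X_i=X_i\oplus X_i'$ satisfy
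$$\operatorname{tr}\rho\tilde X_i=0,\qquad\operatorname{Re}\operatorname{tr}\rho\tilde X_i\tilde X_j=B_{ij}.$$
The operators $L_j=\sum_iJ_{ji}\tilde X_i$ define a faithful model with SLD matrix $J$.

For a measurement $\tilde M$ on this model, let $V$ be its matrix of second moments and $\Gamma_{ij}=\int x_i\operatorname{tr}\rho_j\tilde M(dx)$. Its error matrix for the pair $(\rho,\tilde X)$ is
$$\tilde N=V-\Gamma B-B\Gamma^T+B.\tag{2}$$
If $\tilde M$ is locally unbiased, then $\tilde N=V-B$, and (b) gives the lower bound.

For the upper bound, let $\tilde M$ be the direct sum of $M$ and the spectral measure of $X'$. Then $\tilde N=tN(M)$. Only the first summand contributes to $\Gamma B-B$, so $\Gamma=I+O(t)$. By (2),
$$V=\tilde N+\Gamma B\Gamma^T-(\Gamma-I)B(\Gamma-I)^T\le\tilde N+\Gamma B\Gamma^T.$$
Replace the outcome $x$ by $\Gamma^{-1}(x-\bar x)$, where $\bar x$ is its mean. The result is locally unbiased, with covariance at most $B+\Gamma^{-1}\tilde N\Gamma^{-T}=B+tN(M)+O(t^2)$. □

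## 3 Universality

**Theorem 1.** *Let $n\ge2$, $J>0$, and let $f:\mathcal W\to\mathbb R$ be continuous. The following are equivalent.*

1. *There are models with SLD matrix $J$ and numbers $t_\nu>0$ such that $E_\nu/t_\nu\to f$ uniformly on $\mathcal W$.*
2. *The function $f$ is concave and vanishes at every weight of rank one.*

*The models can be taken faithful.*

The main step is to build a pair for which the observer has a prescribed finite list of options and essentially nothing better.

Let $r\ge m$ be a prime, and let $\Sigma$ be a disjoint union of sets $\Sigma_1,\dots,\Sigma_m$ of size $r$. For a configuration of points $y_k\in\mathbb R^n$, $k\in\Sigma$, put
$$N_j=\sum_{k\in\Sigma_j}y_ky_k^T,\qquad F(g)=\min_j\operatorname{tr}gN_j,\qquad\tau(g)=\min_{k\ne k'}|g^{1/2}(y_k-y_{k'})|.$$

**Proposition 1.** *There is a family of pairs, indexed by $\delta\in(0,1)$, with the following properties as $\delta\to0$.*

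1. *For each $j$, some measurement $M_j$ has $N(M_j)=N_j+O(\delta)$.*
2. *Let $\mathcal G\subset\mathcal W$ be a compact set of weights with $\operatorname{rank}g\ge2$ and $\tau(g)>0$. Then $D(g)\ge F(g)-O(\delta)$ uniformly on $\mathcal G$.*

The proof is in Appendix A. The operator $\omega$ has a heavy part and a light part. Accuracy on the heavy part forces a subspace of the light part to be measured in one of $m$ mutually unbiased bases, with outcomes $y_k$. That subspace contributes the error $N_j$.

**Proof of Theorem 1.** The implication (1) ⇒ (2) follows from concavity and inequality (1).

Assume (2) and fix $\eta>0$. The weights of rank one are the extreme points of $\mathcal W$, so $f\ge0$. A continuous concave function is the infimum of its affine majorants. By compactness there are $N_1^0,\dots,N_m^0\in S^+$ with
$$f(g)\le\min_j\operatorname{tr}gN_j^0\le f(g)+\eta\qquad(g\in\mathcal W).$$

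A single configuration does not control the weights with $\tau(g)=0$, so we average several. Choose a prime $r\ge\max(m,n)$ and an integer $s\ge n$ with $(n-1)\max f\le s\eta$. Choose configurations $y^{(1)},\dots,y^{(s)}$ such that:

- $\|N_j^{(p)}-N_j^0\|\le\eta$ for all $j$ and $p$;
- any $n$ differences $y_k^{(p)}-y_{k'}^{(p)}$, $k\ne k'$, taken from $n$ distinct configurations, are linearly independent.

This is possible because each $N_j^0$ is a sum of $r$ matrices $yy^T$, and the second condition excludes only a proper algebraic set.

For $g\in\mathcal W$ we have $\dim\ker g\le n-1$. Thus at most $n-1$ of the numbers $\tau^{(p)}(g)$ vanish. The $n$-th smallest of them is continuous and positive on $\mathcal W$, so it is at least some $\tau_0>0$. Put
$$\mathcal G_p=\{g\in\mathcal W:\ f(g)\ge\eta,\ \tau^{(p)}(g)\ge\tau_0\}.$$
This set is compact and contains no weight of rank one. Each $g$ with $f(g)\ge\eta$ lies in at least $s-n+1$ of these sets.

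Apply Proposition 1 to each configuration, multiply each $\omega$ by $1/s$, and take the direct sum. With $M_j=\bigoplus_pM_j^{(p)}$, fact (b) gives
$$\min_j\operatorname{tr}gN(M_j)\le f(g)+2\eta+O(\delta).$$
If $f(g)\ge\eta$, it also gives
$$D(g)\ge\frac{s-n+1}{s}\,\big(f(g)-\eta\big)-O(\delta)\ge f(g)-2\eta-O(\delta).$$
If $f(g)<\eta$, the last bound holds because $D\ge0$. Fix a sufficiently small $\delta$ and apply Lemma 1. For all small $t$ we obtain $|E_t/t-f|\le3\eta$ on $\mathcal W$. □

**Corollary 1.** *Let $n\ge2$, $J>0$, and let $K\subset S^+$ be nonempty, closed, convex and stable. There are faithful models with SLD matrix $J$ and numbers $t_\nu>0$ such that the sets $K_\nu=(\mathcal V_\nu-J^{-1})/t_\nu$ satisfy*
$$\inf_{N\in K_\nu}\operatorname{tr}gN\ \longrightarrow\ \inf_{N\in K}\operatorname{tr}gN$$
*locally uniformly in $g>0$.*

**Proof.** Let $N_1,N_2,\dots$ be dense in $K$. Apply Theorem 1, with accuracy $1/\nu$, to
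$$f_\nu(g)=\min\{\operatorname{tr}gN_1,\dots,\operatorname{tr}gN_\nu,\ \nu(\operatorname{tr}g-\|g\|)\}.$$
On a compact set of positive weights the last term is eventually inactive. The minimum of the others converges uniformly by Dini's theorem. □

## 4 Corners

The sets in Corollary 1 may have corners, that is, points that are optimal for an open set of weights. We now show that $\mathcal V$ has none except $J^{-1}$.

**Definition 3.** For weights $g_1,\dots,g_m>0$, let $\mathcal Z$ be the span of all $w\in\mathbb R^n$ for which some $x\ne0$ satisfies $x^Tg_kw=0$ for every $k$.

We use the following duality theorem (Ref. 1, Theorems 5, 6 and Corollary 3). For $g>0$, the bound $C(g)$ is the maximum of $\operatorname{tr}a+\operatorname{tr}S$ over real matrices $a$ and selfadjoint operators $S$ such that
$$R(x):=(x^Tgx)\rho-S-\sum_j(ax)_j\rho_j\ge0\qquad(x\in\mathbb R^n).\tag{3}$$

**Theorem 2.** *Suppose that a locally unbiased measurement with covariance $V$ is optimal for each of $g_1,\dots,g_m$. Then*
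$$\operatorname{Im}(V-J^{-1})\subset\mathcal Z.$$
*For every choice of the weights, equality holds for some faithful model and some such measurement.*

**Proof.** Write $M(dx)=h(x)\mu(dx)$ with $\mu=\operatorname{tr}M$. Take a maximizer $(a_k,S_k)$ for $g_k$, and let $R_k$ be as in (3). Optimality gives $\int\operatorname{tr}R_k(x)M(dx)=0$. Thus $R_k(x)h(x)=0$ outside a null set, which we discard.

For $\psi\in\operatorname{Im}h(x)$, the function $\langle\psi,R_k(\cdot)\psi\rangle$ is minimal at $x$. Hence
$$2g_kx\,\langle\psi,\rho\psi\rangle=a_k^T\big(\langle\psi,\rho_j\psi\rangle\big)_j.\tag{4}$$
Sum over a spectral decomposition of $h(x)$, multiply by $x^T$ and integrate. Local unbiasedness yields $a_k^T=2g_kV$. With $\Delta_i=\sum_jV_{ij}\rho_j$ we get
$$R_k(x)=(x^Tg_kx)\rho-S_k-2x^Tg_k\Delta.$$

For $\psi\in\operatorname{Im}h(x)$ and $\psi'\in\operatorname{Im}h(x')$, define $w\in\mathbb C^n$ by
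$$w_i=\big\langle\psi',\big(\Delta_i-\tfrac12(x_i+x_i')\rho\big)\psi\big\rangle.$$
If $x=x'$, then $w=0$ by (4) and polarization. Otherwise
$$0=\langle\psi',(R_k(x)-R_k(x'))\psi\rangle=-2(x-x')^Tg_kw$$
for all $k$, so the real and imaginary parts of $w$ lie in $\mathcal Z$. Therefore, for every $v\perp\mathcal Z$,
$$h(x')\big(v\cdot\Delta-\tfrac12\,v\cdot(x+x')\,\rho\big)h(x)=0.$$
Multiply by $L_j$, take the trace, and integrate over $x$ and $x'$. The integrals converge because $\|\rho h(x)\|^2\le\operatorname{tr}\rho h(x)$. We obtain
$$(v^TVJ)_j=\int v\cdot x\,\operatorname{tr}\rho_jM(dx)=v_j.$$
Thus $v^T(V-J^{-1})=0$, which proves the inclusion.

For equality, choose $(x_l,w_l)$, $1\le l\le s$, such that the $x_l$ span $\mathbb R^n$, the $w_l$ span $\mathcal Z$, and
$$x_l^Tg_kw_l=0,\qquad w_l^Tg_kw_l\le x_l^Tg_kx_l\qquad\text{for all }k,l.$$
This can be arranged by rescaling and by allowing $w_l=0$. With Pauli matrices $\sigma_1,\sigma_3$, put
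$$\rho=\frac I{2s},\qquad V=\frac1s\sum_lx_lx_l^T,\qquad (L_j)_j=V^{-1}\bigoplus_l(x_l\sigma_3+w_l\sigma_1).$$
Measure $l$ and $\sigma_3=\pm1$, and output $\pm x_l$. This measurement is locally unbiased with covariance $V$.

For $g=g_k$, take $a=2Vg$ and $S=-\frac1{2s}\bigoplus_l(x_l^Tgx_l)I$. Then $\operatorname{tr}a+\operatorname{tr}S=\operatorname{tr}gV$. The $l$-th block of $2sR(x)$ is
$$x^Tgx+x_l^Tgx_l-2(x^Tgx_l)\sigma_3-2(x^Tgw_l)\sigma_1 .$$
It is nonnegative, because Bessel's inequality gives $(x^Tgx_l)^2+(x^Tgw_l)^2\le(x^Tgx)(x_l^Tgx_l)$. So the measurement is optimal for every $g_k$. Finally, $VJV=V+\frac1s\sum_lw_lw_l^T$, and therefore $\ker(V-J^{-1})=\mathcal Z^\perp$. □

The weights have the *phase retrieval property* if the numbers $x^Tg_kx$ determine $x\in\mathbb R^n$ up to sign. By polarization this is equivalent to $\mathcal Z=0$. It holds for $2n-1$ generic weights, and fewer never suffice when $n-1$ is a power of two. See Ref. 13.

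**Corollary 2.**

1. *Optimality for $g_1,\dots,g_m$ implies $V=J^{-1}$ in every model if and only if the weights have the phase retrieval property.*
2. *If $V\in\mathcal V$ is optimal for a nonempty open set of weights, then $V=J^{-1}$.*
3. *If the excess of a faithful model is linear on a nonempty open set of weights, then it vanishes identically.*

**Proof.** Statement 1 is Theorem 2. An open set contains a basis of the symmetric matrices, for which $\mathcal Z=0$. This gives 2.

If $\rho>0$ and $g>0$, a minimizing sequence for $C(g)$ has bounded $\int|x|^2\operatorname{tr}M(dx)$. A weak limit point is therefore locally unbiased and optimal. If $C$ is linear near $g$, the covariance of this measurement is the gradient of $C$ and is optimal near $g$. Now 3 follows from 2. □

In particular, $f(g)=\min\{\operatorname{tr}g,\ 3(\operatorname{tr}g-\|g\|)\}$ is a limit as in Theorem 1, but it is not a multiple of the excess of any faithful model.

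## 5 Fixed scale

Let $J=I$, so that $\mathcal V_R=\{V>0:\operatorname{tr}V^{-1}\le1\}$. Write $L_u=\sum_ju_jL_j$. For orthonormal $u,v$ put
$$E(u,v)=E(uu^T+vv^T),\qquad\beta(u,v)=\|\rho^{1/2}[L_u,L_v]\rho^{1/2}\|_1 .$$
The first inequality below is a weak form of Ozawa's relation for mixed states. See Ref. 11.

**Lemma 2.** *With $\alpha=\max\{0,(2-\beta(u,v))/4\}$, we have*
$$\beta(u,v)\le2\sqrt{2E(u,v)}+E(u,v),\qquad E(u,v)\le2-\alpha^2 .$$

**Proof.** Put $C_u=L_u\rho^{1/2}$, so that $\|C_u\|_2=1$. Take a Naimark dilation of a locally unbiased measurement, with isometry $\iota$ and commuting coordinate operators $\hat X_j$. Then
$$\hat X_u\iota\rho^{1/2}=\iota C_u+\Delta_u,\qquad\|\Delta_u\|_2^2=u^T(V-I)u.$$
The operator $(\iota C_u+\Delta_u)^*(\iota C_v+\Delta_v)$ is selfadjoint. Hence
$$\beta(u,v)\le2\big(\|\Delta_u\|_2+\|\Delta_v\|_2+\|\Delta_u\|_2\|\Delta_v\|_2\big),$$
and the first inequality follows.

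Next put $C_\pm=C_u\pm iC_v$ and $A_\pm=C_\pm^*C_\pm$. Then $\operatorname{tr}(A_++A_-)=4$ and $\|A_+-A_-\|_1=2\beta$. The Powers–Størmer inequality $\|A_+^{1/2}-A_-^{1/2}\|_2^2\le\|A_+-A_-\|_1$ (Ref. 14) gives
$$\|C_+C_-^*\|_1=\|A_+^{1/2}A_-^{1/2}\|_1\ge\operatorname{tr}A_+^{1/2}A_-^{1/2}\ge2-\beta.$$
With $S_u=L_u\rho L_u$ and $u',v'=(u\pm v)/\sqrt2$, we have
$$C_+C_-^*=S_u-S_v+i(S_{u'}-S_{v'}).$$
Replacing $(u,v)$ by $(u',v')$ changes neither $E$ nor $\beta$. So we may assume that $\operatorname{tr}\Theta(S_u-S_v)\ge2\alpha$ for some selfadjoint unitary $\Theta$.

Let $G_u=\frac12(I+\frac\alpha2\Theta)$ and $G_v=I-G_u$. For $w\in\{u,v\}$, let $\sum_\lambda\lambda\Pi_\lambda^w$ be the spectral decomposition of $G_w^{-1/2}L_wG_w^{-1/2}$. Assign the outcome $\lambda w$ to the effect $G_w^{1/2}\Pi_\lambda^wG_w^{1/2}$. This measurement has $\int xM(dx)=uL_u+vL_v$ and
$$\int|x|^2\operatorname{tr}\rho M(dx)=\operatorname{tr}G_u^{-1}S_u+\operatorname{tr}G_v^{-1}S_v\le\frac{4-2\alpha^2}{1-\alpha^2/4}\le4-\alpha^2.$$
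With probability $p$, measure instead a random SLD in the directions orthogonal to $u$ and $v$, and rescale all outcomes to obtain local unbiasedness. Letting $p\to0$ proves the second inequality. □

**Theorem 3.** *For $n\ge3$ there is a closed convex stable set $K$ with $\mathcal V_R\subset K\subset I+S^+$ such that $g\mapsto\inf_{V\in K}\operatorname{tr}gV$ is not a pointwise limit, on $S^+$, of attainable bounds of models with $J=I$. The set of inverses of elements of $K$ can be taken convex as well.*

**Proof.** Let $q=(5e_2+e_3)/\sqrt{26}$. Let $\mathcal F$ be the convex hull of $\{\Phi\in S^+:\operatorname{tr}\Phi\le1\}$ and the two projections $e_1e_1^T+e_2e_2^T$ and $e_1e_1^T+qq^T$. Put
$$K=\{V>0:\ V^{-1}\le\Phi\text{ for some }\Phi\in\mathcal F\}.$$
The structural properties of $K$ follow from the compactness and convexity of $\mathcal F$ and the operator convexity of inversion.

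Suppose that an approximating sequence of models exists. Mixing each projection with a small multiple of $I/n$ shows that $E_\nu(e_1,e_2)\to0$ and $E_\nu(e_1,q)\to0$. Since $e_3=\sqrt{26}\,q-5e_2$, Lemma 2 gives
$$\beta_\nu(e_1,e_3)\le\sqrt{26}\,\beta_\nu(e_1,q)+5\beta_\nu(e_1,e_2)\to0,$$
and hence $\limsup E_\nu(e_1,e_3)\le7/4$.

On the other hand, $\Phi_{11}+\Phi_{33}\le27/26$ on $\mathcal F$. Every $V\in K$ therefore satisfies
$$V_{11}+V_{33}-2\ge4\cdot\frac{26}{27}-2=\frac{50}{27}>\frac74.$$
This is a contradiction. □

## 6 Conclusions

We have determined all continuous uniform limits of rescaled excess functions. They are the concave functions that vanish at rank one, already for two parameters. An individual model obeys an additional restriction, the absence of corners, and Theorem 1 shows that this restriction disappears in the limit.

We have not described the limits of the sets $\mathcal V$ at a fixed scale, and we do not know whether Theorem 3 has an analogue for $n=2$. The states in our construction have diverging condition number. It remains open whether this is necessary.

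# Appendix

## A Proof of Proposition 1

### A.1 Construction

As in the hardness construction of Ref. 8, the data are placed in an off-diagonal block of the observables.

Let $Q=\mathbb C^r$. Since $r\ge m$ is prime, $Q$ has $m$ mutually unbiased orthonormal bases $\{\chi_k\}_{k\in\Sigma_j}$. That is, $|\langle\chi_k,\chi_{k'}\rangle|^2=1/r$ for vectors in different bases. See Ref. 15. Define $\pi:\mathbb C^\Sigma\to Q$ and operators $Y_i$ on $\mathbb C^\Sigma$ by
$$\pi e_k=\chi_k,\qquad Y_ie_k=y_{k,i}e_k .$$

Let $U$ be the Hilbert space of $\mathbb C^\Sigma$-valued functions of $u\in\{-1,0,1\}^n$. A polynomial of degree at most two is determined by its values on this grid. Let $\Lambda_i$ be multiplication by $u_i$. For $c\in\mathbb C^\Sigma$, define $\ell_i(c)\in U$ by
$$\ell_i(c)(u)=(u_i-Y_i)c .$$
Let $P$ be the orthogonal projection on $U$ with
$$\ker P=\operatorname{span}\{\ell_i(c):\ \pi c=0,\ 1\le i\le n\}.$$
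Then $T_i\pi c=-P\ell_i(c)$ defines operators $T_i:Q\to U$. Extend $\Lambda_i$, $P$ and $T_i$ by zero to $U\oplus Q$. Our pair is
$$\omega=\delta^{-3}P+(I-P),\qquad X_i=\Lambda_i+\delta(T_i+T_i^*).$$

### A.2 Measurements

Fix $j$. Define $\Xi:Q\to U$ by letting $\Xi\chi_k$ be the constant function $e_k$, for $k\in\Sigma_j$. Put $\hat Y_i=\sum_{k\in\Sigma_j}y_{k,i}|\chi_k\rangle\langle\chi_k|$. The operators
$$\hat X_i=e^{\delta(\Xi-\Xi^*)}\,(\Lambda_i\oplus\hat Y_i)\,e^{-\delta(\Xi-\Xi^*)}$$
are selfadjoint and commute. Expanding in $\delta$,
$$X_i-\hat X_i=-(0\oplus\hat Y_i)+\delta(G_i+G_i^*)+O(\delta^2),\qquad G_i=T_i+\Lambda_i\Xi-\Xi\hat Y_i.$$
For $k\in\Sigma_j$ we have $G_i\chi_k=(I-P)\ell_i(e_k)$, so $PG_i=0$. Also $PG_i^*=0$, because $G_i^*$ has range in $Q$. Thus $P(X_i-\hat X_i)=O(\delta^2)$. By (c), the spectral measure $M_j$ of $\hat X$ satisfies
$$N(M_j)_{il}=\delta^{-3}O(\delta^4)+\operatorname{tr}\hat Y_i\hat Y_l+O(\delta)=(N_j)_{il}+O(\delta).$$
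This proves statement 1.

### A.3 Forced outcomes

Fix $\mathcal G$ as in statement 2. For $g\in\mathcal G$ put $A=g^{1/2}$. For any $n$-tuple $B$, write $B_i^A=\sum_lA_{il}B_l$. For $z\in\mathbb R^n$, $\xi\in U$ and $\chi\in Q$, put
$$\lambda_i(u)=(Au-z)_i,\qquad h_i=P(\lambda_i\xi+T_i^A\chi),\qquad\varepsilon^2=\sum_i\|h_i\|^2 .$$

**Lemma 3.** *Fix $R>0$. If $|z|\le R$, there are $k\in\Sigma$ and $\gamma\in\mathbb C$ with*
$$\|\chi-\gamma\chi_k\|+|\gamma|\,|Ay_k-z|=O(\varepsilon),$$
*uniformly in $g\in\mathcal G$, $z$, $\xi$ and $\chi$.*

**Proof.** Write $\chi=\pi c$ and put $a_i=\lambda_i\xi-h_i$. Then
$$a_i=\ell_i^A(c)+(I-P)\big(\lambda_i\xi-\ell_i^A(c)\big).$$
By the definition of $\ker P$, each $a_i$ is an affine function of the form
$$a_i(u)=\sum_l(u_l-Y_l)c_{il},\qquad\pi c_{il}=A_{il}\chi.\tag{5}$$
Moreover,
$$\lambda_ja_i-\lambda_ia_j=\lambda_ih_j-\lambda_jh_i=O(\varepsilon).\tag{6}$$

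Consider the linear map $(a_i)_i\mapsto(\lambda_ja_i-\lambda_ia_j)_{i,j}$ on all $n$-tuples of $\mathbb C^\Sigma$-valued affine functions. An element of its kernel satisfies $\lambda_ja_i=\lambda_ia_j$ as polynomials. Since $\operatorname{rank}A\ge2$, two of the $\lambda_i$ have independent linear parts and are coprime. Hence the kernel is exactly
$$\{(\lambda_ib)_i:\ b\in\mathbb C^\Sigma\}.$$
The map therefore has constant rank on the compact set of parameters $(g,z)$, and its least nonzero singular value is bounded below. By (6), there is $b$ with $a_i=\lambda_ib+O(\varepsilon)$ for all $i$.

Comparing coefficients with (5) gives
$$c_{il}=A_{il}b+O(\varepsilon),\qquad\sum_lY_lc_{il}=z_ib+O(\varepsilon).$$
Apply $\pi$ to the first relation and use $\sum_{i,l}A_{il}^2=1$. This gives $\chi=\pi b+O(\varepsilon)$. Substituting the first relation into the second gives $(Y_i^A-z_i)b=O(\varepsilon)$, that is,
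$$\sum_k|b_k|^2\,|Ay_k-z|^2=O(\varepsilon^2).$$
Choose $k$ with $Ay_k$ nearest to $z$. For $k'\ne k$ we have $|Ay_{k'}-z|\ge\frac12\min_{\mathcal G}\tau>0$, so $b_{k'}=O(\varepsilon)$. Take $\gamma=b_k$. □

### A.4 Lagrange multiplier

Define an operator on $Q$ by
$$Z_g=\frac{F(g)}rI+\sum_j\sum_{k\in\Sigma_j}\Big(|Ay_k|^2-\frac{\operatorname{tr}gN_j}r\Big)|\chi_k\rangle\langle\chi_k| .$$
Each inner sum is traceless, so its diagonal vanishes in the other bases. Hence $\operatorname{tr}Z_g=F(g)$, and for $k\in\Sigma_j$,
$$\langle\chi_k,Z_g\chi_k\rangle=|Ay_k|^2+\frac{F(g)-\operatorname{tr}gN_j}r\le|Ay_k|^2.\tag{7}$$

Choose $R>0$ with $R^2\ge\max_{\mathcal W}\|Z_g\|$. We claim that, for a constant $c$ and all $g\in\mathcal G$, $z$, $\xi$ and $\chi$,
$$\langle\chi,Z_g\chi\rangle\le|z|^2\|\chi\|^2+c\,\varepsilon(\|\chi\|+\varepsilon).$$
This is immediate for $|z|>R$. For $|z|\le R$, Lemma 3 and (7) give
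$$\langle\chi,Z_g\chi\rangle\approx|\gamma|^2\langle\chi_k,Z_g\chi_k\rangle\le|\gamma|^2|Ay_k|^2\approx|\gamma|^2|z|^2\approx|z|^2\|\chi\|^2,$$
where each $\approx$ is an equality up to $O(\varepsilon(\|\chi\|+\varepsilon))$. For small $\delta$, the claim implies
$$\langle\chi,Z_g\chi\rangle\le|z|^2\|\chi\|^2+\delta^{-1}\varepsilon^2+c^2\delta\|\chi\|^2.\tag{8}$$

Now let $z=Ax$, and write an arbitrary vector of $U\oplus Q$ as $\psi=\delta\xi\oplus\chi$. Since $\omega\ge\delta^{-3}P\oplus I_Q$,
$$\langle\psi,H_g(x)\psi\rangle=\sum_i\|\omega^{1/2}(X_i^A-z_i)\psi\|^2\ge\delta^{-1}\varepsilon^2+\sum_i\|z_i\chi-\delta(T_i^A)^*\psi\|^2 .$$
The inequality $\|v-w\|^2\ge(1-\delta)\|v\|^2-\delta^{-1}\|w\|^2$ bounds the last sum below by
$$(1-\delta)|z|^2\|\chi\|^2-O(\delta)\|\psi\|^2.$$
Together with (8), this gives
$$H_g(x)\ge(1-\delta)(0\oplus Z_g)-O(\delta)I$$
uniformly in $x\in\mathbb R^n$ and $g\in\mathcal G$. By (a), $D(g)\ge F(g)-O(\delta)$. This proves statement 2. □
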